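# The Price of a Hard Budget and of Finite Lookahead in Brownian Feasibility Determination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with a Brownian prior is sampled adaptively to find where it exceeds a threshold. Cashore, Kumarga and Frazier computed the Bayes-optimal policy and observed numerically that little is lost by imposing a hard budget instead of an expected one, or by looking only one step ahead. We ask whether these losses become negligible, relative to the optimal error, as the budget grows. Neither does. If $L$ is the local time at the threshold, the optimal error is asymptotic to $\kappa^2(\mathbb EL)^2/(4T)$ with $T$ samples on average, and to $\kappa^2\mathbb E[L^2]/(4T)$ with at most $T$ samples, where $\kappa$ is a universal constant. The ratio is at least $4/\pi$, with equality in their Brownian experiment. We also prove that lookahead of any fixed depth misses the optimal constant.

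## 1 Introduction

We study how accurately the superlevel set of a Brownian path can be recovered from adaptively chosen evaluations. We find the exact asymptotics of the Bayes-optimal error, and use them to measure the effect of a hard budget and of a short planning horizon.

The problem comes from Cashore, Kumarga and Frazier [1]. They showed that, with a Markov prior and a cost per sample, the value function is a sum over the gaps between observations. This makes the optimal policy computable, so that heuristics can be compared with it. They obtained the value under an expected budget by Lagrangian duality, and used it as an upper bound on the value under a hard budget. In their experiments this bound was nearly tight, and one-step lookahead earned about 98% of the optimal value or more.

The value, however, is the length classified correctly, and it tends to the length of the whole interval under any consistent policy. For large budgets the informative quantity is the length classified *incorrectly*. We ask whether the two approximations are asymptotically exact on that scale, and prove three results.

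- With cost $c$ per sample, the optimal error plus cost is asymptotic to $\kappa\sqrt c\,\mathbb EL$ (Theorem 1).
- A hard budget multiplies the optimal error by exactly $\mathbb E[L^2]/(\mathbb EL)^2$ in the limit. This factor is $4/\pi$ when both endpoint values lie on the threshold, and is larger otherwise (Theorem 6 and Corollary 7).
- For every $k$, the $k$-step lookahead policy is asymptotically worse than optimal by a factor bounded away from one, whatever stopping rule it uses (Theorem 8).

The closest precedent for the second result is due to Müller-Gronbach [2], who approximates stochastic differential equations from adaptive observations of the driving Brownian motion. There too, fixed and average budgets give different moments of a random measure of difficulty, and we borrow his device of estimating that difficulty on a coarse grid. The comparison of the two kinds of budget goes back to Wasilkowski [3]. In [2], equally spaced sampling is locally optimal, and this identifies the constant. Here the effort concentrates on a fractal set and the local problem remains fully adaptive, so we obtain the constant from superadditivity.

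Other work on level sets gives consistency or orders of convergence. One-step lookahead is a stepwise uncertainty reduction strategy [4], and consistency of such strategies is treated in [5]. Error bounds for multiscale level set algorithms appear in [6, 7]. Adaptive bisection has been used for the Brownian minimum [8] and for first passage times [9], and occupation times have been estimated optimally from a fixed grid [10]. For optimization, [11] gives a regret bound for a one-step method, and [12] constructs instances with unequal costs on which expected improvement is arbitrarily suboptimal. These results do not determine the optimal constant in our problem, or whether lookahead attains it.

Section 2 sets up the problem. Section 3 treats a cost per sample, Section 4 the two budgets, and Section 5 lookahead. Section 6 concludes. Supporting results are proved in the appendix.

## 2 Problem Description

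Let $Y$ be a Brownian bridge on $[0,1]$ between known values $y_0$ and $y_1$, and let the threshold be $0$. Other intervals and thresholds reduce to this case by scaling and translation. Let $L$ be the local time of $Y$ at $0$, normalized as an occupation density.

A policy chooses sampling points sequentially, possibly with randomization. It stops after $\tau<\infty$ samples and labels each point of $[0,1]$ positive or negative. We may assume that it never samples an observed point. Let $\mathrm{Err}$ be the Lebesgue measure of the wrongly labeled set, and define

$$\mathcal E_0(c)=\inf\mathbb E[\mathrm{Err}+c\tau],\qquad \mathcal E_1(T)=\inf_{\mathbb E\tau\le T}\mathbb E[\mathrm{Err}],\qquad \mathcal E_2(T)=\inf_{\tau\le T\text{ a.s.}}\mathbb E[\mathrm{Err}].$$

These equal $1-V$, $1-V_1$ and $1-V_2$ in the notation of [1], with indicator rewards.

The gap between two consecutive observations is a *cell* $I=(h,x,y)$, where $h$ is its length and $x,y$ are its endpoint values. Given the observations, the cells carry independent Brownian bridges. At position $t$ in a cell, the mean is $m_t=x+(y-x)t/h$ and the variance is $\sigma_t^2=t(h-t)/h$. The best label is the sign of $m_t$, and the resulting expected error is

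$$\ell(I)=\int_0^h\Phi(-|m_t|/\sigma_t)\,dt .$$

Here $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\varphi_t$ will denote the $N(0,t)$ density. Put $b(I)=xy/h$. When $b>0$, the bridge hits zero with probability $e^{-2b}$.

Let $W_c(I)\le\ell(I)$ be the infimum of $\mathbb E[\mathrm{Err}+c\tau]$ for the problem posed on $I$ alone. Brownian scaling gives

$$W_{rc}(rh,\sqrt r\,x,\sqrt r\,y)=r\,W_c(h,x,y).\tag{2.1}$$

Let $\mu_h$ be the $\sigma$-finite law of Brownian motion on $[0,h]$ started from Lebesgue measure. It is stationary and reversible. We write $\mu_h[\cdot]$ for integration, set $\mu=\mu_1$, and regard a function of a cell as a function of the path's endpoints. The $\mu_h$-measure of paths that hit zero is the expected range of Brownian motion, so $\mu_h[\ell]<\infty$. Define

$$K(H)=\frac{\mu_H[W_1]}{H},\qquad\text{so that}\qquad \mu[W_\gamma]=\sqrt\gamma\,K(1/\gamma).\tag{2.2}$$

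The letter $C$ denotes finite constants that may change from line to line.

## 3 Exact Asymptotics for the Cost-Per-Sample Case

For small costs, the endpoint values affect the optimum only through the expected local time.

**Theorem 1.** *The limit $\kappa=\lim_{H\to\infty}K(H)$ exists in $(0,\infty)$, and $0\le\kappa-K(H)\le C\sqrt{(\log H)/H}$ for $H\ge e$. For all $y_0,y_1$,*

$$\mathcal E_0(c)\sim\kappa\sqrt c\;\mathbb EL\qquad(c\to0).$$

Since $K(H)$ is an integral of the optimal cell loss computed by the dynamic program of [1], the theorem also gives a way to approximate $\kappa$.

The upper bound comes from the following procedure. It uses bisection to discard regions far from the threshold, and runs a nearly optimal cell policy on what remains.

> **Algorithm 1.** The inputs are $\beta\ge1$, a mesh $\Delta$ with $1/\Delta\in\mathbb N$, and a policy $\pi$ for cells of unit length.
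>
> The level-$j$ intervals are the nondegenerate sets $[i2^j\Delta,(i+1)2^j\Delta]\cap[0,1]$. Start with $[0,1]$ at level $J=\lceil\log_2(1/\Delta)\rceil$, and process each interval as follows.
>
> 1. If its level is $j\ge1$, its length is $2^j\Delta$, and $b>\beta+j$, give it the sign of its endpoints.
> 2. Otherwise, if $j\ge1$, divide it into its level-$(j-1)$ intervals, using at most one sample, and process these.
> 3. If $j=0$, run the rescaled policy $\pi$ on it.

**Proposition 2.** *Let $0<\gamma\le1/e$. There are $\beta$, $\pi$ and constants $\alpha,\nu>0$ with*

$$2\sqrt{\alpha\nu}\le K(1/\gamma)+C\sqrt{\gamma\log(1/\gamma)},\tag{3.1}$$

*where $C$ is absolute, for which Algorithm 1 satisfies*

$$\tau\le U_\Delta/\sqrt\Delta,\qquad \mathrm{Err}\le\sqrt\Delta\,U'_\Delta .$$

*Here $U_\Delta\to\nu L$ and $U'_\Delta\to\alpha L$ in $L^1$ as $\Delta\to0$, and $\|U_\Delta\|_4$ and $\|U'_\Delta\|_2$ are bounded in $\Delta$.*

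We need three lemmas. Their proofs, and that of Proposition 2, are in the appendix.

**Lemma 3.** *The function $W_c$ is Borel. If a sample divides $I$ into $I'$ and $I''$, then $W_c(I)\le c+\mathbb E[W_c(I')+W_c(I'')]$. For any $h,c,\varepsilon>0$ there is a deterministic policy for the cells $(h,x,y)$, Borel in $(x,y)$ and with $\tau$ bounded by a constant, such that $\mu_h[\mathrm{Err}+c\tau]\le\mu_h[W_c]+\varepsilon$.*

**Lemma 4.** *Cut a cell into blocks at finitely many deterministic points. Let $\mathcal G$ be generated by the values at these points, and let $I_j$ be the resulting cells. For any policy, let $\mathrm{Err}_j$ and $\tau_j$ be its error and number of samples in the interior of block $j$. Then $\mathbb E[\mathrm{Err}_j+c\tau_j\mid\mathcal G]\ge W_c(I_j)$.*

For a Borel function $F:C[0,1]\to[0,1]$ and $0<\Delta\le1$, put

$$S_\Delta(F)=\sqrt\Delta\sum_{0\le j<\lfloor1/\Delta\rfloor}F\Big(\big(Y_{(j+u)\Delta}/\sqrt\Delta\big)_{0\le u\le1}\Big).$$

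Let $\bar F$ be the supremum of the mean of $F$ over all Brownian bridges of unit length.

**Lemma 5.** *If $\mu[F]<\infty$, then $S_\Delta(F)\to\mu[F]L$ in $L^1$ as $\Delta\to0$. For each integer $p\ge1$,*

$$\mathbb E[S_\Delta(F)^p]\le C\big(\mu[F]+\sqrt\Delta\,\bar F\big)\big(1+\mu[F]\big)^{p-1},\tag{3.2}$$

*where $C$ depends only on $p,y_0,y_1$.*

Lemma 4 is an information relaxation bound in the sense of [13]. Lemma 5 is a version of a classical limit theorem for local time [14]. By linearity it applies to every bounded $F\ge0$.

**Proof of Theorem 1.** Lemma 4 with one cut, together with stationarity, shows that $H\mapsto\mu_H[W_1]$ is superadditive. It is positive because $W_1\ge\min(\ell,1)>0$. Fekete's lemma gives $K(H)\to\kappa=\sup K\in(0,\infty]$.

Apply Lemma 4 to the uniform grid of mesh $\Delta$, with cost $\gamma\Delta$. By (2.1), every policy satisfies

$$\mathbb E[\mathrm{Err}+\gamma\Delta\tau\mid\mathcal G]\ge\sqrt\Delta\,S_\Delta(W_\gamma).\tag{3.3}$$

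By Lemma 5 and (2.2), $S_\Delta(W_\gamma)\to\sqrt\gamma K(1/\gamma)L$ in $L^1$. Taking $\Delta=1/\lceil\gamma/c\rceil$, so that $\gamma\Delta\le c$, gives

$$\liminf_{c\to0}\mathcal E_0(c)/\sqrt c\ge K(1/\gamma)\,\mathbb EL .$$

This holds for every $\gamma$, so the lower limit is at least $\kappa\,\mathbb EL$.

Conversely, Algorithm 1 with $\Delta\sim c\nu/\alpha$ gives

$$\limsup_{c\to0}\mathcal E_0(c)/\sqrt c\le2\sqrt{\alpha\nu}\;\mathbb EL .$$

Since $0<\mathbb EL<\infty$, these bounds and (3.1) imply $\kappa\le K(1/\gamma)+C\sqrt{\gamma\log(1/\gamma)}<\infty$. Letting $\gamma\to0$ finishes the proof. ∎

## 4 The Gap in the Budget-Constrained Problem

Algorithm 1 takes about $\nu L/\sqrt\Delta$ samples and makes an error of about $\alpha L\sqrt\Delta$. An expected budget allows the same mesh on every path. A hard budget forces a coarser mesh on paths with more local time, which are also the paths that contribute most to the error. The next theorem shows that no policy avoids this effect.

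**Theorem 6.** *For all $y_0,y_1$, as $T\to\infty$,*

$$\mathcal E_1(T)\sim\frac{\kappa^2(\mathbb EL)^2}{4T},\qquad \mathcal E_2(T)\sim\frac{\kappa^2\,\mathbb E[L^2]}{4T}.$$

The constant $\kappa$ cancels in the ratio, so the gap can be evaluated without solving the dynamic program.

**Corollary 7.** *We have*

$$\lim_{T\to\infty}\frac{\mathcal E_2(T)}{\mathcal E_1(T)}=\frac{\mathbb E[L^2]}{(\mathbb EL)^2}\ge\frac4\pi\,e^{2\max(y_0y_1,0)} .$$

*The limit equals $4/\pi$ if and only if $y_0=y_1=0$.*

The experiments in [1] use $y_0=y_1=0$. In that case a hard budget must asymptotically be about 27% larger than an expected budget to give the same error.

**Proof of Theorem 6.** *Expected budget.* We have $\mathcal E_1(T)\ge\mathcal E_0(c)-cT$. Theorem 1 with $\sqrt c=\kappa\mathbb EL/(2T)$ gives the lower bound.

For the upper bound, run Algorithm 1 with $\nu\mathbb EL/\sqrt\Delta\sim(1-\varepsilon)T$. For large $T$ it meets the budget, and its expected error is at most $(1+o(1))\alpha\nu(\mathbb EL)^2/((1-\varepsilon)T)$. Let $\varepsilon$ and $\gamma$ tend to zero.

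*Hard budget, lower bound.* We let the Lagrange multiplier depend on the revealed grid. Fix $0<\kappa'<\kappa$ and a finite set $\Theta\subset(0,\infty)$. Choose $A$ so large that $K(A/\theta)\ge\kappa'$ for all $\theta\in\Theta$, and put $\Delta=1/\lceil T^2/A\rceil$. If $\tau\le T$ almost surely, then (3.3) with $\gamma=\theta/A$ gives

$$T\,\mathbb E[\mathrm{Err}\mid\mathcal G]\ge\max_{\theta\in\Theta}\Big\{T\sqrt\Delta\,S_\Delta(W_{\theta/A})-\theta\Big\}.$$

Each expression in braces converges in $L^1$ to $\sqrt\theta K(A/\theta)L-\theta$. Hence

$$\liminf_{T\to\infty}T\mathcal E_2(T)\ge\mathbb E\max_{\theta\in\Theta}\big(\kappa'\sqrt\theta L-\theta\big).$$

As $\Theta$ increases to a dense set, the right side increases to $\kappa'^2\mathbb E[L^2]/4$. Now let $\kappa'\uparrow\kappa$.

*Hard budget, upper bound.* Fix $\gamma$, a number $\varepsilon\in(0,1/4)$, and a cutoff $\bar l$. The policy has three stages. Each makes its own calculations, reusing a value if it has already been observed.

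The first stage provides a fallback. Run Algorithm 1 with $\Delta=4^{-i}$ for $i=0,1,\dots,\lceil\log_2T\rceil$ in turn, halting before the total number of requested samples exceeds $\varepsilon T$. Keep the labels from the last completed run $i_*$, and call their error $\mathrm{Err}_*$. Run $0$ has bounded length, so it is completed when $T$ is large.

If $i_*=i$ is not the last index, then $\sum_{r\le i+1}2^rU_{4^{-r}}>\varepsilon T$. The fourth moment bound gives $\mathbb P(i_*=i)\le C_\varepsilon(2^i/T)^4$. This is trivially true for the last index as well. By Cauchy–Schwarz, every event $B$ satisfies

$$T\,\mathbb E[\mathrm{Err}_*;B]\le C_\varepsilon\sum_i\frac T{2^i}\min\Big\{\mathbb P(B)^{1/2},\Big(\frac{2^i}T\Big)^2\Big\}\le C_\varepsilon\,\mathbb P(B)^{1/4}.\tag{4.1}$$

For the last step, split the sum where $T/2^i$ passes $\mathbb P(B)^{-1/4}$.

The second stage estimates $L$. Sample the grid of mesh $\Delta_0=1/\lceil\sqrt T\rceil$ and put $\hat L=\sqrt{\pi/2}\,S_{\Delta_0}(\mathbf 1\{b<0\})$. Since $\mu(b<0)=\sqrt{2/\pi}$, Lemma 5 gives $\hat L\to L$ in $L^1$. Let $l$ be the least multiple of $\varepsilon$ that is at least $\hat L+\varepsilon$. With probability tending to one,

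$$L+\varepsilon/2\le l\le L+3\varepsilon .$$

The third stage is run only if $l\le\bar l$. It is Algorithm 1 with

$$1/\Delta=\big\lfloor\big((1-2\varepsilon)T/(\nu l)\big)^2\big\rfloor ,$$

halted before it exceeds $(1-2\varepsilon)T$ samples. Use its labels if it finishes, and the fallback labels otherwise. For large $T$ the three stages use at most $T$ samples.

Only finitely many values $l\le\bar l$ are possible, so the convergences in Proposition 2 hold for the selected mesh. In particular $\mathbb P(l\le\bar l,\ U_\Delta>\nu l)\to0$. The fallback is therefore used with probability at most $\mathbb P(L\ge\bar l-3\varepsilon)+o(1)$. Also $T\sqrt\Delta\to\nu l/(1-2\varepsilon)$ for each possible $l$. With (4.1), this gives

$$\limsup_{T\to\infty}T\mathcal E_2(T)\le\frac{\alpha\nu\,\mathbb E[L(L+3\varepsilon)]}{1-2\varepsilon}+C_\varepsilon\,\mathbb P(L\ge\bar l-3\varepsilon)^{1/4}.$$

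Let $\bar l\to\infty$, then $\varepsilon\to0$, then $\gamma\to0$. ∎

**Proof of Corollary 7.** Put $A=|y_0|+|y_1|$. The law of the bridge's local time is [15]

$$\mathbb P(L>u)=\exp\big\{-\tfrac12\big((A+u)^2-(y_1-y_0)^2\big)\big\},\qquad u\ge0 .$$

Thus $\mathbb P(L>0)=e^{-2\max(y_0y_1,0)}$. Given $L>0$, the variable $L$ has the law of $\psi(R)=\sqrt{A^2+R^2}-A$, where $\mathbb P(R>r)=e^{-r^2/2}$. We have $\mathbb ER^2/(\mathbb ER)^2=4/\pi$, which settles the case $A=0$.

If $A>0$, then $\psi(r)/r$ is strictly increasing. Put $f(r)=\psi(r)/\mathbb E\psi(R)$ and $g(r)=r/\mathbb ER$. The difference $f-g$ has mean zero and changes sign once, from negative to positive, at some $r_0$. Since $f+g$ is strictly increasing,

$$\mathbb E[f(R)^2-g(R)^2]=\mathbb E\big[(f-g)(R)\,\{(f+g)(R)-(f+g)(r_0)\}\big]>0 .$$

Finally, $\mathbb E[L^2]/(\mathbb EL)^2=\mathbb E[f(R)^2]/\mathbb P(L>0)$. ∎

## 5 Analysis of Lookahead Policies

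Let $G_k(I)$ be the supremum of the reduction in expected error obtainable from at most $k$ adaptive samples in $I$. Call a policy ***$k$-myopic*** if, almost surely, it never samples in a cell $I$ while at least $k$ cells $I'$ satisfy

$$G_1(I')>k\,G_k(I).$$

This condition does not restrict where the policy samples within a cell, or when it stops. Let $\mathcal E_i^{(k)}$ be the infimum defining $\mathcal E_i$, taken over $k$-myopic policies.

**Theorem 8.** *For each $k\ge1$ there is $\kappa_k>\kappa$ such that, for all $y_0,y_1$,*

$$\liminf_{c\to0}\frac{\mathcal E_0^{(k)}(c)}{\mathcal E_0(c)}\ge\frac{\kappa_k}\kappa,\qquad \liminf_{T\to\infty}\frac{\mathcal E_i^{(k)}(T)}{\mathcal E_i(T)}\ge\Big(\frac{\kappa_k}\kappa\Big)^2\quad(i=1,2).$$

We use two further lemmas, proved in the appendix. The first shows that the theorem covers the usual lookahead rules.

**Lemma 9.** *A policy is $k$-myopic if each of its samples is the first step of an optimal plan with horizon at most $k$, with or without a cost per sample. It is also $k$-myopic if it always samples in a cell maximizing an index that lies between $G_1$ and $kG_k$.*

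**Lemma 10.** *For $I=(h,x,y)$, put $s=(|x|+|y|)/h$. There are absolute constants $\delta,C>0$ with the following properties.*

1. *If $b\ge1$, then $\delta e^{-2b}s^{-2}\le\ell\le Ce^{-2b}s^{-2}$.*
2. *If $b\le-1$, then $\delta\sqrt{|b|}\,s^{-2}\le G_1\le\ell\le C\sqrt{|b|}\,s^{-2}$.*
3. *For fixed $k$, we have $G_k=o(\ell)$ as $b\to\infty$.*
4. *As $b\to\infty$, there are policies on $I$ with $\mathbb E\tau\le2$ and $\mathbb E[\mathrm{Err}]=o(\ell)$.*

*The last two statements are uniform over cells with a given $b$.*

Parts 3 and 4 explain the failure of lookahead. A cell with large $b$ may conceal a short excursion across the threshold. Any fixed number of samples removes almost none of its error. Yet two samples *on average* remove almost all of it, because a long search is seldom needed. In particular, with $c=2G_k$ and $b$ large, $k$-step lookahead stops at once and loses an arbitrarily large factor on this cell. To prove Theorem 8 we show that every nearly optimal policy creates such cells at a positive rate.

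By Lemma 10 we can fix $b_k\ge1$ as follows. Call a cell *hidden* if $b>b_k$ and $4c<\ell<5c$. Call it a *decoy* if $b<-1$ and $c/4<\ell<c/2$. Then every hidden cell $I$ and every decoy $I'$ satisfy

$$\ell(I)-W_c(I)\ge c,\qquad G_1(I')>kG_k(I).\tag{5.1}$$

So hidden cells are worth sampling and decoys are not, but lookahead ranks them in the opposite order.

For a policy on a block, call a cell *inner* if both of its endpoints are samples in the interior of the block. Call the policy *restricted* if it never samples in an inner hidden cell while $k$ or more inner decoys are present. Let $W_c^{(k)}\le\ell$ be the optimal loss among restricted policies. It obeys (2.1). The proof of Lemma 3 shows that it is Borel in $(x,y)$ and that the last assertion of that lemma holds for restricted policies.

**Proposition 11.** *There is $\eta>0$, depending only on $k$, such that $\mu_H[W_1^{(k)}]\ge(\kappa+\eta)H$ for all large $H$.*

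**Proof of Theorem 8.** An inner cell of a block is also a cell of the full history. By (5.1), a $k$-myopic policy therefore induces a restricted policy on each block, for every $c$. Hence Lemma 4 and (3.3) hold for it with $W^{(k)}$ in place of $W$.

The lower bounds in Theorems 1 and 6 were derived from (3.3), scaling, Lemma 5, and a lower bound on $K(H)$ for large $H$. By Proposition 11, the same derivations apply with $\kappa_k=\kappa+\eta$. ∎

**Proof of Proposition 11.** Take $c=1$. We choose constants $M,\varepsilon,h,a,\zeta,p,\eta$ in this order, all independent of $H$, with $\eta\le\min(1,\varepsilon/4)$. By Lemma 3 for restricted policies, it suffices to derive a contradiction, for large $H$, from a restricted policy with bounded $\tau$ and

$$\mu_H[\mathrm{Err}+\tau]\le(\kappa+\eta)H.\tag{5.2}$$

*Step 1: one sample can create either kind of cell.* We claim that, for $M$ large enough, whenever $|x|\ge M$ and $t\ge M|x|$, the cell $(t,x,v)$ is hidden for some $v$ and is a decoy for some other $v$.

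Suppose $x>0$. At $v=b_kt/x$ we have $b=b_k$ and $s\le(1+b_k)/M$, so Lemma 10 gives $\ell>5$ for large $M$. At $v=-t/x$ we have $b=-1$ and $s\le2/M$, so $\ell>1$ for large $M$. The same lemma gives $\ell\to0$ as $v\to\pm\infty$. The claim follows by continuity.

Put $q=\mu(1\le|Y_u|\le2\text{ for all }u\in[0,1])>0$ and $\varepsilon=q/(320M)$.

*Step 2: few samples lie far from zero.* Choose $h$ with $K(h)>\kappa-\varepsilon/4$. For all large $a$,

$$\mu_h[W_1;\ |Y_0|<a]\ge(\kappa-\varepsilon/2)h .$$

We also require that $a\ge2M$ and that $a^2$ be a multiple of $h$. Let $\tau_{\rm far}$ count the samples in the complete blocks $[jh,(j+1)h)$ with $|Y_{jh}|\ge a$. Applying Lemma 4 to the other complete blocks gives

$$\mu_H[\mathrm{Err}+\tau]\ge\lfloor H/h\rfloor(\kappa-\varepsilon/2)h+\mu_H[\tau_{\rm far}].$$

By (5.2), $\mu_H[\tau_{\rm far}]\le\varepsilon H$ for large $H$.

*Step 3: many windows have few samples and no long gap.* Divide $[0,H]$ into consecutive windows of length $a^2$, ignoring the remainder. Call a window *good* if $a\le|Y|\le2a$ throughout it. Below, all counts are integrated against $\mu_H$. By scaling, the count of good windows is $qa\lfloor H/a^2\rfloor\ge qH/(2a)$.

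Call a good window *crowded* if its interior contains more than $a/(40M)$ samples. These samples are counted by $\tau_{\rm far}$. The count of crowded windows is thus at most $40M\varepsilon H/a=qH/(8a)$.

Call a good window *coarse* if, when the policy stops, it contains an open interval of length $a^2/20$ with no sample. Let $m_u$ and $\sigma_u^2$ be the final posterior mean and variance. On the middle half of such an interval, $\sigma_u^2\ge a^2/160$ and $|Y_u|\le2a$.

The function $\Phi(w)e^{w^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{wv-v^2/2}dv$ is log-convex. Hence

$$\Phi(-z+r)^2\le e^{r^2}\,\Phi(-z)\,\Phi(-z+2r).$$

Take $z=z_u=|m_u|/\sigma_u$ and $r=2a/\sigma_u$. Where $\sigma_u^2\ge a^2/160$, we obtain

$$\mathbb P(|Y_u|\le2a\mid\text{data})^2\le C\,\Phi(-z_u)\big\{\Phi(-z_u)+\mathbb P(|Y_u|\le4a\mid\text{data})\big\}.$$

Now $\mu_H[\int\Phi(-z_u)\,du]\le\mu_H[\mathrm{Err}]\le(\kappa+1)H$, and $\mu_H[\int\mathbf 1\{|Y_u|\le4a\}\,du]=8aH$. Cauchy–Schwarz gives

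$$\mu_H\Big[\int_0^H\mathbf 1\{\sigma_u^2\ge a^2/160,\ |Y_u|\le2a\}\,du\Big]\le C\sqrt a\,H ,$$

with $C$ absolute. Each coarse window contributes at least $a^2/40$ to the integral, so their count is at most $CHa^{-3/2}$. Fix $a$ so large that this is at most $qH/(8a)$.

The count of good windows that are neither crowded nor coarse is then at least $qH/(4a)$.

*Step 4: these windows contain samples to which Step 1 applies.* Call a sample *isolated* if, when taken, it is at distance at least $2Ma$ from every observed point. Consider a good window that is neither crowded nor coarse, and rescale positions so that it is $[0,1]$.

It contains a sample in $(0.40,0.45)$. If that sample is not isolated, move to an earlier observed point at rescaled distance less than $2M/a$, and repeat. At most $a/(40M)$ such moves cover a distance less than $0.05$, and they visit distinct samples inside the window. Since the window is not crowded, the process ends at an isolated sample in $(0.35,0.50)$. In the same way there is an isolated sample in $(0.50,0.65)$.

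When the later of these two samples was taken, its nearest observed point was within rescaled distance $0.3$, and hence was a sample inside the window. In the original units, its distance $t$ to this neighbor and the neighbor's value $x$ satisfy

$$2Ma\le t\le a^2,\qquad a\le|x|\le2a.\tag{5.3}$$

Call a sample *regular* if its nearest observed point is an earlier sample satisfying (5.3), with ties broken to the left, and its predictive mean $m$ satisfies $|m|\le\zeta a$. Regularity is known before the value is observed.

Under (5.3) the predictive variance lies in $[t/2,t]$. So if $|m|>\zeta a$ with $\zeta>2$, the value falls in $[-2a,2a]$ with conditional probability at most $\Phi(2-\zeta)$. The count of samples for which this happens is at most $\Phi(2-\zeta)(\kappa+1)H$. Fix $\zeta$ to make this at most $qH/(8a)$. It follows that

$$\mu_H[\text{number of regular samples}]\ge qH/(8a).\tag{5.4}$$

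*Step 5: the restriction forces mistakes.* A regular sample forms an inner cell with its nearest neighbor. By Step 1, this cell has positive conditional probability of being hidden, and also of being a decoy. Both conditions are open, so both probabilities are lower semicontinuous in $t$, $x$ and the predictive mean and variance. These parameters range over a compact set. Both probabilities are therefore at least $2p$ for some $p>0$.

Using auxiliary randomness, mark some of these new cells. Do so in such a way that each regular sample produces a marked decoy with conditional probability exactly $2p$, and a marked hidden cell with conditional probability exactly $p$. Let $D_n$ and $Q_n$ count marked decoys and marked hidden cells created by the first $n$ samples.

The process $2^{Q_n-D_n}$ is a martingale. Conditionally on the history just before the first regular sample, the variable $Q^*=\max_{n\ge0}(Q_n-D_n)$ is thus at least $i$ with probability at most $2^{-i}$. Its conditional mean is at most $1$.

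Let $X$ be the number of decoys that are sampled plus the number of hidden cells left at the end. Let $n$ be the time just before the last sample in an inner hidden cell, with $n=0$ if there is none. The restriction implies that at least $D_n-k$ marked decoys have been sampled by time $n$. No marked hidden cell created after time $n$ is ever sampled. Therefore

$$X\ge D_n-k+Q_\tau-Q_n\ge Q_\tau-k-Q^* .$$

If there is no regular sample, we use $X\ge0=Q_\tau$ instead. A regular sample requires the path to visit $[-2a,2a]$, an event of $\mu_H$-measure at most $4a+2\sqrt H$. By (5.4),

$$\mu_H[X]\ge\frac{pqH}{8a}-(k+1)(4a+2\sqrt H).\tag{5.5}$$

*Step 6: each mistake has a cost.* Let $\Sigma_n$ be the sum of $W_1$ over the cells present after $n$ samples. By Lemma 3, each sample increases $n+\Sigma_n$ by a nonnegative amount in conditional mean. A sample in a decoy $I$ increases it by at least $1-W_1(I)\ge1/2$. At termination, (5.1) shows that the posterior expected error exceeds $\Sigma_\tau$ by at least the number of hidden cells. Summing over the bounded number of steps and using (5.5),

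$$\mu_H[\mathrm{Err}+\tau]\ge\mu_H[W_1]+\tfrac12\mu_H[X]\ge\Big(\kappa+\frac{pq}{16a}-o(1)\Big)H .$$

With $\eta=\min\{1,\varepsilon/4,pq/(32a)\}$, this contradicts (5.2) for large $H$. ∎

## 6 Conclusion

For a Brownian prior, the three formulations in [1] are governed by one universal constant and the first two moments of local time. Replacing an expected budget by a hard one multiplies the limiting error by at least $4/\pi$. Lookahead of any fixed depth loses a further factor, because it undervalues cells in which a long search is rarely needed but worthwhile.

These conclusions concern relative error at large budgets, and are consistent with the small differences in value reported in [1]. The budget gap is explicit. For lookahead we prove only strict inequality: the lower bound on $\kappa_k-\kappa$ from our argument is extremely small and should not be read as an estimate. We leave open the numerical value of $\kappa$ and the true size of the lookahead gap.

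## A Proofs

**Proof of Lemma 3.** Fix $h$ and $c$. Truncating a policy after $n$ samples increases its expected error by at most $h\,\mathbb P(\tau>n)$. Its random seed can also be fixed without increasing its loss. So $W_c(h,x,y)$ is an infimum over deterministic sampling rules with bounded $\tau$, each followed by optimal labeling. We regard a rule as a function of the interior samples only, so that it can be used for every $(x,y)$.

Suppose that a rule takes at least one sample. Let $(t_-,v_-)$ and $(t_+,v_+)$ be its leftmost and rightmost observations. The law of its transcript under endpoints $(x,y)$, relative to its law under $(0,0)$, has density

$$\frac{\varphi_{t_-}(v_--x)\,\varphi_{h-t_+}(y-v_+)\,\varphi_h(0)}{\varphi_{t_-}(v_-)\,\varphi_{h-t_+}(v_+)\,\varphi_h(y-x)} .$$

By Scheffé's lemma, this law is continuous in total variation. The posterior error is bounded and continuous in $(x,y)$. Each rule therefore has a loss that is continuous in $(c,x,y)$, and $W_c$ is upper semicontinuous in these variables. Scaling gives joint measurability in $h$.

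By the Lindelöf property, a countable family of rules has the same infimum at every $(x,y)$. Choosing the first nearly optimal rule in each of $I'$ and $I''$ proves the stated inequality.

List the family with the rule that takes no samples first. The smallest loss among the first $n$ rules decreases to $W_c$ and is bounded by the integrable function $\ell$. Dominated convergence proves the last assertion.

The restriction in Section 5 involves only interior samples. It survives truncation and fixing the seed, and it can be enforced on every transcript by stopping instead of violating it. For fixed $h$ and $c$, the measurability and approximation arguments thus apply to $W_c^{(k)}$ as well. ∎

**Proof of Lemma 4.** Given $\mathcal G$, block $j$ carries the bridge $I_j$, independently of the other blocks and of the policy's seed. Treat these latter objects as a new seed. The policy's samples and labels in block $j$ then form a randomized policy for $I_j$. ∎

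**Proof of Lemma 5.** For $\Delta>1/4$ there are at most three terms, and (3.2) is immediate. Otherwise, each block lies in $[0,3/4]$ or in $[1/4,1]$. On $[0,3/4]$ the bridge has bounded density with respect to Brownian motion from $y_0$. The same holds on $[1/4,1]$ after time reversal, which preserves $\mu$ and $\bar F$. It is therefore enough to prove the moment estimates below for Brownian motion, with any starting point and at most $1/\Delta$ consecutive blocks.

Let $F_j$ be the value of $F$ on block $j$, let $\mathcal F_j$ be the past at the start of that block, and put $A_i=\sqrt\Delta\sum_{j\ge i}F_j$. The Gaussian density bound gives $\mathbb E[F_{i+r}\mid\mathcal F_i]\le\mu[F]/\sqrt{2\pi r}$ for $r\ge1$. Hence

$$\mathbb E[A_i\mid\mathcal F_i]\le\mu[F]+\sqrt\Delta\,\bar F .$$

Also $A_i^p\le p\sum_{j\ge i}\sqrt\Delta\,F_j(1+A_{j+1})^{p-1}$. Conditioning the $j$th term on $\mathcal F_{j+1}$ and inducting on $p$ proves (3.2). This is Kac's moment argument.

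By (3.2) with $p=1$, it suffices to prove convergence when $F$ vanishes for starting points outside a bounded set. Let $\Lambda$ be the local time at zero of a path of unit length, so that $\mu[\Lambda]=1$. Put $Z=F-\mu[F]\Lambda$, and let $z(x)$ be its mean for Brownian motion from $x$.

We have $\int z=0$ and $\int|xz(x)|\,dx<\infty$. Moreover $\mathbb E_x[|Z|+Z^2]$ is bounded and integrable in $x$. Since $\|\varphi_r'\|_\infty\le1/r$, it follows that

$$\mathbb E[|Z_i|+Z_i^2]\le\frac C{\sqrt{i+1}},\qquad \big|\mathbb E[Z_j\mid\mathcal F_{i+1}]\big|\le\frac C{j-i}\quad(j>i).$$

Thus $\mathbb E(\sqrt\Delta\sum_jZ_j)^2\le C\sqrt\Delta\log(1/\Delta)\to0$, and the same holds for the bridge. Finally, $\sqrt\Delta\sum_j\Lambda_j$ is the bridge's local time up to $\lfloor1/\Delta\rfloor\Delta$, which converges to $L$ in $L^1$. ∎

**Proof of Proposition 2.** Put $\beta=\log(1/\gamma)$. By Lemma 3, choose $\pi$ with bounded $\tau_\pi$ and

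$$\mu[\mathrm{Err}_\pi+\gamma\tau_\pi]\le\sqrt\gamma K(1/\gamma)+\gamma .$$

Define $F_j=\mathbf 1\{b\le\beta+j\}$ and $F_j'=\mathbf 1\{b>\beta+j\text{ and the path hits }0\}$.

For $r>0$, the inequality $xy\le r$ implies $|x|\le\sqrt r+|y-x|$. Hence $\mu[F_j]\le2\sqrt{\beta+j}+2$. Also

$$\iint_{xy>r}e^{-2xy}\varphi(y-x)\,dx\,dy=\iint_{xy>r}\varphi(x+y)\,dx\,dy\le2\int_{2\sqrt r}^\infty u\varphi(u)\,du\le e^{-2r}.$$

So $\mu[F_j']\le e^{-2(\beta+j)}$, and the hitting probability gives the same bound for $\bar F_j'$.

Each level has at most one interval of less than full length. A discarded interval causes error only if the path hits zero in it. We may therefore take

$$U_\Delta=\sqrt\Delta\,J+S_\Delta(\tau_\pi)+\sum_j2^{-j/2}S_{2^j\Delta}(F_j),\qquad U_\Delta'=S_\Delta(\mathrm{Err}_\pi)+\sum_j2^{j/2}S_{2^j\Delta}(F_j'),$$

where the sums are over $j\ge1$ with $2^j\Delta\le1$.

By (3.2), the $j$th term of the first sum has $L^4$ norm at most $C2^{-j/2}\sqrt{\beta+j}$. The $j$th term of the second has $L^2$ norm at most $C2^{j/2}e^{-j}$. Both bounds are summable. This proves the norm bounds and lets us apply Lemma 5 term by term, with

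$$\nu=\mu[\tau_\pi]+\sum_{j\ge1}2^{-j/2}\mu[F_j],\qquad \alpha=\mu[\mathrm{Err}_\pi]+\sum_{j\ge1}2^{j/2}\mu[F_j'].$$

Finally, $2\sqrt{\gamma\alpha\nu}\le\alpha+\gamma\nu\le\sqrt\gamma K(1/\gamma)+C\gamma\sqrt\beta$, which is (3.1). ∎

**Proof of Lemma 9.** Suppose that a plan with horizon at most $k$ starts in $I$, while $k$ cells have $G_1>kG_k(I)$. Replace all its observations in $I$ by observations of an independently simulated bridge. This preserves its expected gain outside $I$, loses at most $G_k(I)$ inside $I$, and saves at least one sample.

At the end, one of the $k$ cells is still untouched. A suitable sample there gains more than $G_k(I)$. The original plan was therefore not optimal.

For the index rule, the chosen cell $I$ satisfies $G_1(I')\le kG_k(I)$ for every cell $I'$. ∎

**Proof of Lemma 10.** By symmetry assume $x>0$. When $b>0$, also assume $x\le y$, reversing time if necessary. Parametrize the cell by

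$$u=\frac t{h-t}=\frac x{|y|}e^{2\theta}.$$

Let $t_0$ be the point with $\theta=0$, and let $\sigma=\sigma_{t_0}=\sqrt{|b|}/s$. Direct calculation gives

$$dt=2\sigma_t^2\,d\theta,\qquad e^{-2|\theta|}\le\frac{\sigma_t^2}{\sigma^2}\le e^{2|\theta|},\qquad \frac{|m_t|}{\sigma_t}=\begin{cases}2\sqrt b\cosh\theta,&b>0,\\2\sqrt{|b|}\,|\sinh\theta|,&b<0.\end{cases}$$

*Part 1.* For $z\ge2$, the tail $\Phi(-z)$ is comparable to $\varphi(z)/z$. Integrating over $|\theta|\le b^{-1/2}$ gives the lower bound. Since $\cosh^2\theta\ge1+\theta^2$,

$$\ell\le C\sigma^2b^{-1/2}e^{-2b}\int e^{-2b\theta^2+2|\theta|}\,d\theta\le Ce^{-2b}s^{-2}.$$

The same estimate shows that the region $\theta>1$ contributes $o(\ell)$ as $b\to\infty$. Similarly, the expected local time satisfies

$$\lambda(I):=\int_0^h\frac{\varphi(m_t/\sigma_t)}{\sigma_t}\,dt\le Ce^{-2b}s^{-1}.\tag{A.1}$$

*Part 2.* The bound $\Phi(-z)\le\frac12e^{-z^2/2}$ gives $\ell\le C\sigma^2/\sqrt{|b|}=C\sqrt{|b|}s^{-2}$.

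For the lower bound, sample at $t_0$. The value $v$ has law $N(0,\sigma^2)$. Put $d=\sigma/s=\sqrt{|b|}s^{-2}$, and note that $d\le\sigma^2\le h-t_0$. If $v\ge3\sigma$, then on $(t_0,t_0+d/2)$ the new mean is at least $v/2-sd/2\ge\sigma$, and the new variance is at most $\sigma^2$. These points were previously labeled negative. Relabeling them gives

$$G_1\ge\Phi(-3)\,(2\Phi(1)-1)\,d/2 .$$

*Two estimates for Parts 3 and 4.* Let $b\ge1$, and let $O$ be the time the bridge spends below zero, so that $\ell=\mathbb EO$. The bridge can be written as $(x+yu+\sqrt h\,B_u)/(1+u)$, with $B$ a standard Brownian motion, and $dt\le h\,du$.

The numerator hits zero with probability $e^{-2b}$. Its subsequent time below zero has the law of $(h/y^2)O_1$, where $O_1$ is the time that $u+B_u$ spends below zero. Minkowski's inequality gives $\|O_1\|_2\le\int_0^\infty\Phi(-\sqrt u)^{1/2}du<\infty$. Since $h/y\le2/s$, we get $\mathbb EO^2\le Ce^{-2b}s^{-4}$. By Cauchy–Schwarz and Part 1, every event $A$ satisfies

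$$\mathbb E[O;A]\le C\ell\,\big(e^{2b}\,\mathbb P(A\text{ and the path hits }0)\big)^{1/2}.\tag{A.2}$$

Next, sample at $t$, observe $v$, and let $b'=xv/t$ be the parameter of the left cell. The reflection identity $e^{-2xv/t}\varphi_t(v-x)=\varphi_t(v+x)$ gives, for $f\ge0$,

$$\mathbb E[e^{-2b'}f(v);\,v>0]=e^{-2b}\,\mathbb E[f(v');\,v'>0],\qquad v'/\sigma_t\sim N(2\sqrt b\sinh\theta,1).\tag{A.3}$$

The analogous identity for the right cell has $-\theta$ in place of $\theta$.

*Part 3.* Let $\Psi_k(I)$ be the supremum of the probability that at most $k$ adaptive samples find a nonpositive value. Let $f_k(r)$ be the supremum of $e^{2b}\Psi_k$ over cells with positive endpoints and $b\ge r$. Then $f_0=0$ and $f_k\le1$.

The optimal labels change only if a nonpositive value is found. By (A.2), $G_k\le C\ell\,f_k(b)^{1/2}$. It remains to show that $f_k(b)\to0$.

Fix $r\ge1$ and suppose $b\ge3r$. Since $x\sigma_t/t=\sqrt b\,e^{-\theta}$, the event $0<xv'/t\le r$ is the event

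$$0<v'/\sigma_t\le re^\theta/\sqrt b .$$

For $\theta\le1$, the bound on the normal density shows that its probability is at most $2r/\sqrt b$. For $\theta>1$, the mean of $v'/\sigma_t$ exceeds the upper endpoint by $\sqrt b\,e^\theta(1-e^{-2\theta}-r/b)\ge\sqrt b$, so the same bound holds. The right cell is treated symmetrically.

The first sample is nonpositive with probability at most $\Phi(-2\sqrt b)\le e^{-2b}/\sqrt b$. If it is positive, the remaining samples succeed in the left cell with probability at most $e^{-2b'}(f_{k-1}(r)+\mathbf 1\{b'\le r\})$, and likewise in the right cell. By (A.3),

$$f_k(b)\le2f_{k-1}(r)+5r/\sqrt b .$$

Let $b\to\infty$ and then $r\to\infty$. Induction on $k$ proves the claim.

*Part 4.* Sample at $t_0$, where $v\sim N(2\sqrt b\,\sigma,\sigma^2)$. If $v>\sqrt b\,\sigma$, stop and label the cell positive. By (A.3), the probability that this happens and the path hits zero is at most $2e^{-2b}\Phi(-\sqrt b)$. By (A.2), this branch contributes error $o(\ell)$.

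Otherwise, let $t_1$ be the point with $\theta=1$. It satisfies $t_1\le e^2hx/y\le30b/s^2$. Sample a uniform grid on $[0,t_1]$ with $\lceil30b^3\rceil$ steps. Label $[0,t_1]$ optimally using that grid, and label $[t_1,h]$ positive. The whole policy has

$$\mathbb E\tau\le1+\lceil30b^3\rceil\,\Phi(-\sqrt b)\le2$$

for large $b$.

The contribution of the second branch is at most the expected error of applying this grid rule on every path. The region $[t_1,h]$ contributes $o(\ell)$, by the proof of Part 1. Any cell of length $h'$ satisfies $\ell\le\sqrt{h'}\,\lambda$, because $\Phi(-|z|)\le\sqrt{\pi/2}\,\varphi(z)$ and $\sigma_t\le\sqrt{h'}/2$. The grid has mesh at most $(bs)^{-2}$, and the expected sum of $\lambda$ over its cells is at most $\lambda(I)$. By (A.1), the region $[0,t_1]$ therefore contributes at most $\lambda(I)/(bs)\le C\ell/b=o(\ell)$. ∎
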